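\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bx}{\mathbf x}
\newcommand{\bX}{\mathbf X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\law}{Law}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Consensus based optimization via Cauchy jumps:\\ the Gibbs law for finitely many particles}
\author{Claude}
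\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study consensus based optimization (CBO) in $\R^d$, $d\ge2$, driven by isotropic Cauchy jumps. We prove that, when the ratio of the drift and jump coefficients equals an explicit constant $c_d$, the weighted average of the particles converges in law, as time tends to infinity, to the Gibbs measure proportional to $e^{-\alpha f}$. This holds for every fixed number $N\ge2$ of particles, every $\alpha>0$ and all distinct initial positions. The objective function $f$ has a bounded Hessian and quadratic growth, satisfies a one-sided gradient bound, and may have arbitrarily many local minima. The proof rests on an exact identity for two particles. For two particles and an initial law dominated by a multiple of the Gibbs measure, we also show that weakening the jumps after a time $T$ produces a consensus point, and we bound the total variation distance of its law from the Gibbs measure.
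\end{abstract}

\section{Introduction}

Many derivative-free methods of global optimization let a population of particles search the state space and exchange what they find. The populations used in practice are small, while most of the theory describes very large ones. The basic question is therefore where a population of fixed size ends up when it is started without knowledge of the minimizer.

Consensus based optimization (CBO), introduced in \cite{PTTM}, is a method of this kind for the problem $\min_{x\in\R^d}f(x)$. Each of $N$ particles drifts towards the average $\bar X$ of the population, weighted by $e^{-\alpha f}$, and is perturbed in proportion to its distance from $\bar X$. The weights are motivated by the Gibbs measure
\begin{equation}\label{gibbs}
\mu(dx)=\frac{e^{-\alpha f(x)}\,dx}{\int_{\R^d}e^{-\alpha f(y)}\,dy},
\end{equation}
which concentrates on the global minimizers as $\alpha\to\infty$.

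Kalise, Sharma and Tretyakov \cite{KST} added jumps and time-dependent coefficients to CBO, and listed stable noise as a possible variant. In their experiments with $20$ to $100$ particles, jumps made it more likely that $\bar X$ finishes near the global minimizer. Their theorem on global optimization concerns the mean-field limit, and it requires an initial law of small variance whose support contains the minimizer.

In this paper we show that, for one particular kind of jumps, the long-time law of $\bar X$ in the finite system can be found exactly. We use Cauchy jumps with the isotropic amplitude $\gamma|X^i-\bar X|$, take $d\ge2$, and choose the drift coefficient $\beta$ so that
\begin{equation}\label{critical}
\beta=c_d\gamma,\qquad c_d:=\frac{\sqrt\pi\,\Gamma(d/2)}{\Gamma((d-1)/2)}.
\end{equation}
This choice does not involve $f$, $\alpha$ or $N$. Our contributions are as follows.
\begin{itemize}
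\item[(i)] For $N=2$ we prove an exact identity: the dynamics preserves the property that one particle, chosen by a fair coin, has law $\mu$ independently of the difference of the particles (Theorem~\ref{thm:exact}). This needs only that $f$ is locally Lipschitz and $e^{-\alpha f}$ is integrable. It holds for time-dependent coefficients, without \eqref{critical}, and also for the componentwise amplitude of \cite{KST}.

\item[(ii)] The main result, Theorem~\ref{thm:main}, states that under \eqref{critical}
\[
\law(\bar X(t))\longrightarrow\mu\quad\text{weakly as }t\to\infty,
\]
for every $N\ge2$, every $\alpha>0$ and all distinct initial positions. The objective must satisfy Assumption~\ref{as:growth}, which allows it to be any $C^2$ function on a prescribed compact set. For $N=2$ and constant coefficients, condition \eqref{critical} is also necessary (Proposition~\ref{prop:sharp}).

\item[(iii)] For $N=2$ and an initial law dominated by a multiple of $\mu$, we treat schedules that explore until time $T$ and then weaken the jumps. The particles reach consensus, and we bound the total variation distance between the law of the consensus point and $\mu$ (Theorem~\ref{thm:rate}). For a fixed objective as in (ii), a time $T$ polynomial in $\alpha$ suffices, whatever the barriers between the local minima. For smooth strongly convex objectives the bound is also polynomial in $d$.
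\end{itemize}

Global convergence of CBO is usually proved for the mean-field limit and then transferred to large $N$ \cite{CCTT,CJLZ,FKR}. Long-time results for variants with non-vanishing noise \cite{BDP,FHKM} also go through this limit. Results for fixed $N$ establish consensus \cite{HJK,GHN}, and bound the error under conditions on the initial data \cite{HJK}. The closest model to ours is that of Aceves-Sanchez, Albi, Ferrarese and Herty \cite{AAFH}, who prove convergence for the mean-field equation of isotropic CBO with stable noise of index greater than one. A kinetic treatment of jumps is given in \cite{BIP}. On the sampling side, consensus based sampling \cite{CHSV} is exact for Gaussian targets in the mean-field limit, and exactness for finite ensembles is obtained in \cite{SWZ} by adding a Metropolis step. To our knowledge, the Gibbs measure has not previously been identified as the limit law of a finite CBO system without such a correction.

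Section~\ref{sec:models} describes the models and the mechanism behind the results. Section~\ref{sec:apriori} contains the exact identity and a priori estimates. The convergence results are proved in Section~\ref{sec:conv} and applied to examples in Section~\ref{sec:ex}.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d,N,\alpha,f$ unless they are called absolute, and they never depend on the time horizon. We write $f_m=\inf f$, $B_R$ for the ball of radius $R$ about the origin, and $\mu(x)$ for the density of $\mu$.

\section{CBO models: existing and new}\label{sec:models}

\subsection{Review of the existing CBO models}

For $\bx=(x^1,\dots,x^N)\in\R^{Nd}$ put
\[
p_i=\frac{e^{-\alpha f(x^i)}}{\sum_je^{-\alpha f(x^j)}},\qquad
\bar x=\sum_ip_ix^i,\qquad a_i=|x^i-\bar x|.
\]
We use the same symbols along a trajectory $\bX(t)$. The models of \cite{CCTT,CJLZ,KST} have the form
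\[
dX^i=-\beta(t)(X^i-\bar X)\,dt+D\big(X^i(t^-)-\bar X(t^-)\big)\big(\sigma(t)\,dW^i+\gamma(t)\,dJ^i\big),
\]
with Wiener processes $W^i$ and compound Poisson processes $J^i$. The amplitude is isotropic, $D(y)=|y|I$, in \cite{CCTT}, and componentwise, $D(y)=\diag(y)$, in \cite{CJLZ,KST}. The jump term is that of \cite{KST}. In \cite{AAFH} it is driven by a rotationally symmetric stable process.

\subsection{CBO with Cauchy jumps}

We consider the pure jump model of stability index one,
\begin{equation}\label{model}
dX^i=-\beta(t)(X^i-\bar X)\,dt+\gamma(t)D\big(X^i(t^-)-\bar X(t^-)\big)\,dL^i,\qquad i=1,\dots,N.
\end{equation}
Here $\beta,\gamma\ge0$ are continuous and the $L^i$ are independent Cauchy processes, $\E e^{\mathrm i u\cdot L^i(t)}=e^{-t|u|}$. Their L\'evy measure is
\[
\nu(dz)=k_d|z|^{-d-1}dz,\qquad k_d=\Gamma\big(\tfrac{d+1}2\big)\pi^{-(d+1)/2}.
\]
Integrals against $\nu$ are principal values at the origin. The property that singles out the index one is that
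\begin{equation}\label{scaling}
\text{the image of $\nu$ under $z\mapsto pz$ is $p\nu$, for every $p>0$.}
\end{equation}

\subsubsection{Discussion}

For two particles, $X^1-\bar X=p_2(X^1-X^2)$. By \eqref{scaling}, the weight $p_2$ can be moved from the size of the jumps to their rate. At each jump, particle $j$ then stays in place with probability $p_j$. This is Barker's acceptance rule \cite{Bar}, although \eqref{model} contains no acceptance step.

For $N\ge3$ this argument does not apply directly. Under \eqref{critical}, however, the logarithms of the distances fluctuate on the scale $\sqrt t$, and groups of three or more particles disperse. We shall prove that at a large time the position of $\bar X$ has been determined by a long interaction of just two particles, during which the others had negligible weight.

\section{Well-posedness and a priori results}\label{sec:apriori}

Section~\ref{sec:exact} proves the two-particle identity. Sections~\ref{sec:dist} and~\ref{sec:best} give estimates for every $N\ge2$.

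\subsection{Well-posedness and an exact identity}\label{sec:exact}

\begin{assumption}\label{as:basic}
The function $f$ is locally Lipschitz and $e^{-\alpha f}$ is integrable.
\end{assumption}

This is assumed throughout. The coefficients of \eqref{model} are locally Lipschitz, and they grow at most linearly because $|\bar x|\le\max_i|x^i|$. Hence there is a unique global strong solution, and it is strong Markov \cite[Ch.~6]{App}. We denote its generator by $\cL$.

If $dZ=b\,dt+A\,dL^i$ with predictable coefficients and $\tau$ is a stopping time, then
\begin{equation}\label{move}
\Prob\Big(\sup_{t\le\tau}|Z(t)-Z(0)|\ge\rho,\ \int_0^\tau(|b|+|A|)\,dt\le\epsilon\Big)\le\frac{C\epsilon}{\rho}.
\end{equation}
This is Dynkin's formula for a smooth bump function of width $\rho$, on which the generator is bounded by $C(|b|+|A|)/\rho$.

Let $N=2$ and $Y=X^1-X^2$. For $y\in\R^d$ and $\xi\sim\mu$, and for a probability measure $g$ on $\R^d$, define
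\[
\Pi_y=\tfrac12\law(\xi,\xi-y)+\tfrac12\law(\xi+y,\xi),\qquad \Pi_g=\int\Pi_y\,g(dy).
\]
On $\{x^1-x^2=y\}$, parametrized by the midpoint, $\Pi_y$ has density $\frac12(\mu(x^1)+\mu(x^2))$. Multiplying it by $p_j$ gives $\frac12\mu(x^j)$. Thus:
\begin{equation}\label{anchor}
\text{if $\bx\sim\Pi_y$ and $\Prob(J=j\mid\bx)=p_j$, then $J$ is uniform and $x^J\sim\mu$ is independent of $J$.}
\end{equation}

\begin{theorem}\label{thm:exact}
Let $N=2$, $d\ge1$, and let $D(y)=|y|I$ or $D(y)=\diag(y)$. Then $Y$ is a weak solution of
\[
dY=-\beta(t)Y\,dt+\gamma(t)D(Y(t^-))\,dL
\]
for a Cauchy process $L$. If $\bX(0)\sim\Pi_g$, then for each $t$ the conditional law of $\bX(t)$ given the path of $Y$ is $\Pi_{Y(t)}$. In particular, for bounded measurable $\varphi$,
\begin{equation}\label{exact}
\E\,\hat\varphi(\bX(t))=\mu(\varphi),\qquad\text{where }\hat\varphi(\bx):=p_1\varphi(x^1)+p_2\varphi(x^2).
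\end{equation}
\end{theorem}

\begin{proof}
We have $x^1-\bar x=p_2y$ and $x^2-\bar x=-p_1y$. By \eqref{scaling} and the symmetry of $\nu$, the jump part of $\cL\Phi(\bx)$ is
\begin{equation}\label{gen2}
\int\Big[p_2\Phi\big(x^1+\gamma D(y)z,x^2\big)+p_1\Phi\big(x^1,x^2-\gamma D(y)z\big)-\Phi(\bx)\Big]\nu(dz).
\end{equation}
Both moves replace $y$ by $y+\gamma D(y)z$, and the drift of $y$ is $-\beta y$. This proves the first assertion.

Restrict the integral in \eqref{gen2} to $|z|>\epsilon$. The resulting process $\bX^\epsilon$ has finitely many jumps in bounded intervals. Its difference $Y^\epsilon$ is determined by $Y(0)$, the jump times and the values of $z$. Condition on these data. At a jump from $y$ to $y'$, an index $J$ is drawn with probabilities $p_j$ and $x^J$ is kept. By \eqref{anchor}, this maps $\Pi_y$ to $\Pi_{y'}$.

Between jumps, write $x^i=m+y^i$, where $m$ is the midpoint. Then $\dot y^i=-\beta y^i$ and $\dot m=v:=\beta\sum_ip_iy^i$. The density $\rho_t(m)=\frac12\sum_i\mu(m+y^i(t))$ satisfies
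\[
\nabla\cdot(\rho_tv)=\frac\beta2\sum_iy^i\cdot\nabla\mu(m+y^i)=-\partial_t\rho_t
\]
in the weak sense. Since $v$ is bounded and locally Lipschitz, the flow transports $\rho_t$. This proves the assertion on conditional laws for $\bX^\epsilon$.

As $\epsilon\to0$, the characteristics of $\bX^\epsilon$ converge locally uniformly to those of $\bX$, which are continuous. The limiting martingale problem is well posed, by pathwise uniqueness and \cite{Kur}. Hence $\bX^\epsilon\to\bX$ in law, by \cite[Theorem~IX.4.8]{JS} with time as an extra coordinate. We can therefore pass to the limit in
\[
\E[H(Y^\epsilon)\Phi(\bX^\epsilon(t))]=\E[H(Y^\epsilon)\Pi_{Y^\epsilon(t)}(\Phi)]
\]
for bounded continuous $\Phi$ and bounded continuous $H$ depending on finitely many times. Finally, \eqref{exact} follows from \eqref{anchor}.
\end{proof}

Theorem~\ref{thm:exact} is an intertwining in the sense of Rogers and Pitman \cite{RP}. The calculation between jumps is a two-point analogue of the probability flow equation of \cite{Song}.

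\subsection{Distances between particles}\label{sec:dist}

From now on $d\ge2$ and $D(y)=|y|I$. Except in Section~\ref{sec:rate}, the coefficients are positive constants satisfying \eqref{critical}. We rescale time so that $\beta=1$ and $\gamma=1/c_d$.

Let $e$ be a unit vector. The formula for the fractional Laplacian of a power \cite{Lan} gives, for $|s|<1$,
\[
\Psi(s):=\int\big(|e+\gamma z|^s-1\big)\nu(dz)
=\frac{s\,\Gamma(\frac{d+s}2)\,\Gamma(\frac{1-s}2)}{c_d\,\Gamma(1-\frac s2)\,\Gamma(\frac{d+s-1}2)}.
\]
Thus $\int\log|e+\gamma z|\,\nu(dz)=\Psi'(0)=1$, which is the reason for \eqref{critical}. Let $\varrho$ be the image of $\nu$ under $z\mapsto\log|e+\gamma z|$. Monotonicity of $\Gamma'/\Gamma$ and Stirling's formula give
\begin{equation}\label{rho}
\int w^2\varrho(dw)=\Psi''(0)\ge2\log2,\qquad
\int(e^{w/2}+e^{-w/2}-2)\,\varrho(dw)\le\Psi(\tfrac12)\le C,
\end{equation}
with $C$ absolute. Let $\Xi$ be the centred L\'evy process, started at zero, with generator
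\[
\cG\psi(v)=\int[\psi(v+w)-\psi(v)-w\psi'(v)]\,\varrho(dw).
\]
Up to centring and time scale, this is the Lamperti transform of the radial Cauchy process \cite{CPP}. For $i\ne j$ put
\[
\zeta^{ij}=\log|X^i-X^j|,\qquad \lambda^{ij}=\frac{a_i+a_j}{|X^i-X^j|}.
\]
The triangle inequality gives $\lambda^{ij}\ge1$, with equality when $N=2$. We omit the superscripts when the pair is fixed.

\begin{lemma}\label{lem:pair}
Particles started at distinct points never meet, and $\Prob(\inf_{[0,T]}\zeta\le-2T)\le e^{-(T+\zeta(0))/2}$. Moreover,
\begin{equation}\label{pairgen}
\cL\psi(\zeta)=\lambda\,\cG\psi(\zeta)+(\lambda-1)\psi'(\zeta),
\end{equation}
and, for a copy of $\Xi$ and $A(t)=\int_0^t\lambda\,ds$,
\begin{equation}\label{timechange}
\zeta(t)=\zeta(0)+\Xi(A(t))+A(t)-t.
\end{equation}
\end{lemma}

\begin{proof}
The difference $X^i-X^j$ has drift $-(X^i-X^j)$ and, by \eqref{scaling}, jump intensity $\gamma(a_i+a_j)\nu$. This gives \eqref{pairgen} until the particles meet. Since $\Psi(-1/2)<0$, we have $\cL e^{-\zeta/2}\le\frac12e^{-\zeta/2}$. The maximal inequality for nonnegative supermartingales proves the first two assertions. The martingale part of $\zeta$ is purely discontinuous with jump compensator $\varrho(dw)\,dA(t)$, so a time change gives \eqref{timechange}.
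\end{proof}

\begin{lemma}\label{lem:occ}
There are absolute constants $b_0,C$ with the following property. For $u\in\R$, let $O(t)$ be the time spent by $\zeta$ in $[u-b_0,u+b_0]$ before $t$. Then, for all $n,t>0$,
\[
\Prob\Big(O(t)\le n,\ \int_0^t(\lambda-1)I_{\{\zeta\ge u-b_0\}}\,ds\le1\Big)\le\frac{C(1+n+|\zeta(0)-u|)}{\sqrt t}.
\]
\end{lemma}

\begin{proof}
We may take $u=0$ and $b:=\sqrt t\ge1$. Choose an even $C^2$ function $\psi\ge0$, nondecreasing on $[0,\infty)$, with $|\psi'|+|\psi''|\le C$ and
\[
\psi(v)=\sqrt v+b(1-e^{-v/b}),\qquad v\ge1.
\]
Then $\cG\psi\le C$ everywhere. For large $|v|$, split the integral defining $\cG\psi(v)$ at $|w|=|v|/2$. Concavity of $\psi$ on $[1,\infty)$ and \eqref{rho} give
\[
\cG\psi(v)\le-c\big(|v|^{-3/2}+b^{-1}e^{-|v|/b}\big)+Ce^{-|v|/5}\le-cb^{-1}e^{-|v|/b},\qquad|v|\ge b_0,
\]
with absolute constants. As $\psi'\le0$ on the negative half-line, \eqref{pairgen} yields
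$\cL\psi(\zeta)\le\cG\psi(\zeta)+C(\lambda-1)I_{\{\zeta\ge-b_0\}}$.

Let $\tau$ be the minimum of $t$ and the first time at which $O$ exceeds $n$, the integral in the statement exceeds $1$, or $|\zeta|\ge b$. Dynkin's formula gives
\[
\E\psi(\zeta(\tau))+cb^{-1}\E\tau\le C(1+n+|\zeta(0)|).
\]
On the event in the statement, either $\tau=b^2$ or $\psi(\zeta(\tau))\ge b/2$. Markov's inequality completes the proof.
\end{proof}

\subsection{A bound on the best particle}\label{sec:best}

\begin{assumption}\label{as:growth}
$f\in C^2(\R^d)$, and there is $K_f>0$ such that, for all $x,y$,
\[
|\nabla^2f(x)|\le K_f,\qquad f(x)\ge K_f^{-1}|x|^2-K_f,\qquad
(\nabla f(x)-\nabla f(y))\cdot(x-y)\ge-K_f|x-y|.
\]
\end{assumption}

This holds for the sum of a positive definite quadratic form and any $C^2$ function with bounded first and second derivatives, in particular for the Rastrigin function. Define
\[
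q=\alpha(f-f_m)+1+\log N,\qquad U(\bx)=-\log\sum_ie^{-q(x^i)}\ge1.
\]
The function $q(x)$ is comparable to $1+|x|^2$, and $U$ is comparable to $1+\min_i|x^i|^2$. Also $p_i=e^{U-q(x^i)}$. Fix a large $C_0$, and call $i$ \emph{inner} if $|x^i|\le C_0\sqrt U$ and \emph{outer} otherwise. The \emph{best} particle, meaning one of largest weight, is inner. Moreover,
\begin{equation}\label{weights}
p_i\le e^{-c|x^i|^2}\ \text{ for outer }i,\qquad
\sum_ip_i(1+|x^i|)^m\le C_mU^{m/2}.
\end{equation}
Since $\partial_{x^i}\bar x=p_i\big(I-(x^i-\bar x)\nabla q(x^i)^\top\big)$, it follows that
\begin{equation}\label{lip}
|\bar x|\le C\sqrt U,\qquad\sum_i|\partial_{x^i}\bar x|\,(1+|x^i|)\le CU^{3/2}.
\end{equation}

\begin{lemma}\label{lem:U}
Under Assumption~\ref{as:growth}, for every integer $m\ge2$ and every $u>0$,
\[
\Prob_\bx\Big(\sup_{t\le T}U(\bX(t))\ge u\Big)\le\frac{U(\bx)^m+C_mT}{u^m}.
\]
\end{lemma}

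\begin{proof}
It suffices to prove $\cL U^m\le C_m$. Put $a=\sum_{i\text{ inner}}a_i$. We first show that the drift, the jumps with $|z|\le1$, and the positive part of the jumps with $|z|>1$ each contribute at most $C+CaU^{m-1}$. Here $z$ is the displacement of the jumping particle $i$, and it has intensity $\gamma a_i\nu(dz)$. The terms with an outer index $i$ will carry a factor $e^{-c|x^i|^2}$. They are bounded because $U+a_i^2\le C|x^i|^2$ for such $i$.

By Assumption~\ref{as:growth}, the drift of $U$ is
\[
-\frac12\sum_{i,j}p_ip_j\big(\nabla q(x^i)-\nabla q(x^j)\big)\cdot(x^i-x^j)\le C\sum_ip_ia_i.
\]
Next, $\nabla_iU=p_i\nabla q(x^i)$ and $\nabla_i^2U\le p_i\nabla^2q(x^i)$. Together with \eqref{weights}, this gives $\nabla_i^2U^m\le Cp_iU^{m-1}I$. A displacement $|z|\le1$ changes $U$ by at most a constant factor and preserves the bound on the weight of an outer particle. Taylor's formula and the symmetry of $\nu$ therefore handle the small jumps.

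Any displacement of particle $i$ increases $U$ by at most $\Delta_i=-\log(1-p_i)$, and hence $U^m$ by at most $CU^{m-1}(\Delta_i+\Delta_i^m)$. If $i$ is not the best particle, then $p_i\le1/2$ and $\Delta_i\le2p_i$. If it is, we use $a_i\le\sum_{j\ne i}p_j(a_i+a_j)$ and $\Delta_i\le\log(1/p_j)$ for $j\ne i$ to get
\[
a_i(\Delta_i+\Delta_i^m)\le C\sum_{j\ne i}\sqrt{p_j}\,(a_i+a_j).
\]
This handles the positive part of the large jumps.

For large $U$, we have $q\le U/2$ on the ball $B_{c\sqrt U}$. An inner particle $i$ jumps into it with $|z|>1$ at rate at least $ca_iU^{-1/2}$, and such a jump at least halves $U$. So, for large $U$,
\[
\cL U^m\le C+a\big(CU^{m-1}-cU^{m-1/2}\big)\le C.
\]
For bounded $U$, the claim follows from $a\le C\sqrt U$.
\end{proof}

\section{Convergence results}\label{sec:conv}

We treat two particles in Section~\ref{sec:two} and reduce the general case to this one in Section~\ref{sec:N}. Section~\ref{sec:rate} concerns other choices of the coefficients.

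In Sections~\ref{sec:two} and~\ref{sec:N}, Assumption~\ref{as:growth} is in force, $T\to\infty$, and
\[
\Lambda=T^{1/(20d)}.
\]
We write w.h.p.\ for ``with probability tending to one''. We fix a Lipschitz function $\varphi$ with $|\varphi|\le1$ and $\mu(\varphi)=0$. Donsker's theorem implies that, for fixed $\delta,\epsilon>0$, uniformly in $t\in[\delta T,T]$ and $u\in\R$,
\begin{equation}\label{anti}
\Prob\big(|S-u|\le\epsilon\sqrt T\big)\le\frac{C\epsilon}{\sqrt\delta}+o(1)
\qquad\text{for }S=\Xi(t),\ \inf_{[0,t]}\Xi,\ \sup_{[0,t]}\Xi.
\end{equation}

\subsection{Convergence for two particles}\label{sec:two}

Here $N=2$, so $\zeta=\zeta(0)+\Xi$. Let $\cK=\{\bx:|x^1|,|x^2|\le20,\ |x^1-x^2|\ge1\}$.

\begin{lemma}\label{lem:K}
Let $\sigma=\inf\{t:|\zeta(t)|\le\Lambda\}$. The probability that $\sigma\le T$ and that $\bX$ avoids $\cK$ during $[\sigma,\sigma+2T^{4/5}]$ tends to zero, uniformly over initial states with $U\le2\Lambda$.
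\end{lemma}

\begin{proof}
Consider a state with $|\zeta|\le b_0$ and $U\le\Lambda^2$. Both particles lie in $B_{C\Lambda}$. One of the unit balls centred at $0$ and $\pm10e$ is at distance at least $3$ from both. Wait until a particle has moved by $e^{-b_0}/4$, but for at most unit time. By \eqref{move}, the mean waiting time is at least $c$. During it $a_1+a_2=|Y|\ge c$, so a jump into the chosen ball occurs at rate at least $c\Lambda^{-d-1}$.

After such a jump, the particle in the ball has weight at least $c$, so the other one has $a_i\in[c,C\Lambda]$. Repeat the argument for this other particle, with a ball at distance at least $3$ from the new positions. The mean waiting time is now at least $c/\Lambda$. Altogether, $\cK$ is reached within time $2$ with probability at least $c\Lambda^{-2d-3}$.

By Lemma~\ref{lem:U}, w.h.p.\ $U\le\Lambda^2$ on $[0,2T]$. By Lemma~\ref{lem:occ}, w.h.p.\ the interval $[\sigma,\sigma+T^{4/5}]$ contains at least $T^{1/4}/2$ successive visits of $\zeta$ to $[-b_0,b_0]$ that are at least $2$ apart in time. Since $T^{1/4}\Lambda^{-2d-3}\to\infty$, the strong Markov property gives the result.
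\end{proof}

The next lemma plays the role of the hitting estimate of Krylov and Safonov \cite{KS}.

\begin{lemma}\label{lem:hit}
For $R\ge20$ and $\epsilon>0$ there are $c>0$ and a stopping time $\tau\le1$ such that
$\Prob_\bx(\bX(\tau)\in A_\tau)\ge c$ for all $\bx\in\cK$ and all measurable families of sets $A_t\subset B_R\times B_R$, $t\le1$, of Lebesgue measure at least $\epsilon$.
\end{lemma}

\begin{proof}
Put $\epsilon_1=\epsilon/(3|B_R|)$, and choose $\rho\le1/4$ with $2|B_\rho|\le\epsilon_1$. We shall choose $\theta>0$ small, and then $s>0$ small. Call a jump of $L^1$ or $L^2$ big if its size exceeds $\theta$. Let $\tau_2$ be the time of the second big jump, and put $\tau=\tau_2\wedge1$. With positive probability, $\tau_2\le s$ and the first two big jumps belong to $L^1$ and $L^2$, in that order. Condition on this event and on the two jump times.

By Fubini's theorem there is a set $E\subset B_R$ with $|E|\ge\epsilon_1$, at distance at least $\rho$ from $x^1$ and $x^2$, such that the section of $A_\tau$ over each point of $E$ has measure at least $\epsilon_1$. With probability at least $1/2$, neither particle moves by $\rho/4$ before the first big jump. If $\theta$ is small, the position $y$ of particle $1$ after that jump then has density at least $c$ on $B_{R+1}\setminus(x^1+B_{\rho/2})$.

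Let $F(y)$ be the position of particle $1$ just before $\tau_2$. We compute it from the equation with small jumps only, with the coefficients cut off outside $B_{R+2}\times B_{R+2}$ so that they are bounded and Lipschitz. For $H(y)=F(y)-y$, Kunita's inequality \cite[Theorem~4.4.23]{App} and Gr\"onwall's lemma give
\[
\E|H(y)|^{2d}\le Cs,\qquad\E|H(y)-H(y')|^{2d}\le Cs|y-y'|^{2d}.
\]
Taking difference quotients, we obtain a continuous version with $\E\|H\|^{2d}_{W^{1,2d}(B_{R+1})}\le Cs$. For small $s$, with probability at least $1/2$ this norm is at most $1$ and $\sup|H|<\rho/2$. In that case $F(B_{R+1})\supset E$ by Brouwer's theorem, and $F^{-1}(E)$ avoids $x^1+B_{\rho/2}$. The area formula, valid for continuous $W^{1,p}$ maps with $p>d$ \cite{MM}, gives
\[
\epsilon_1\le\int_{F^{-1}(E)}|\det\nabla F|\,dy\le C|F^{-1}(E)|^{1/2}.
\]
For each $y$, the probability that a particle moves by $\rho/4$ between the two big jumps is $O(s)$. We may discard this event when $s$ is small, and the cutoff is then inactive.

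Thus, with probability at least $c$, we have $X^1(\tau^-)\in E$ and $|X^2(\tau^-)-x^2|\le\rho/2$. In this state $a_2\in[c,C]$. After the second big jump, $X^2$ has density at least $c$ on $B_R$ outside a ball of radius $C\theta$. It remains to take $\theta$ so small that this ball has volume less than $\epsilon_1/2$.
\end{proof}

\begin{proposition}\label{prop:two}
Fix $\delta>0$. Uniformly in $t\in[\delta T,T]$ and in initial states with $x^1\ne x^2$ and $U(\bx)\le2\Lambda$,
\[
\E_\bx\Big[\varphi(\bar X(t));\ \inf_{[0,t]}\zeta<0<\sup_{[0,t]}\zeta\Big]\longrightarrow0.
\]
\end{proposition}

\begin{proof}
Put $u_t(\bx)=\E_\bx\hat\varphi(\bX(t))$. We first prove
\begin{equation}\label{unif}
\sup_\cK|u_t|\to0\quad\text{as }t\to\infty.
\end{equation}
Suppose that $m:=\limsup_t\sup_\cK u_t>0$. By Lemma~\ref{lem:K}, the hitting time of $\cK$ is tight, uniformly over starting points in a compact subset of $\{x^1\ne x^2\}$. Hence $u_t\le m+o(1)$ uniformly on each such subset.

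Let $g$ be the standard Gaussian law. By \eqref{exact}, $\Pi_g(u_t)=0$, so $\Pi_g\{u_t\le m/2\}\ge m/3$. Since $\Pi_g$ has a bounded density, there are $R,\epsilon$, independent of $t$, such that $\{u_t\le m/2\}\cap(B_R\times B_R)$ has measure at least $\epsilon$. Take $\tau$ and $c$ from Lemma~\ref{lem:hit}. The laws of $\bX(\tau)$ for $\bx\in\cK$ are tight in $\{x^1\ne x^2\}$. Therefore, uniformly on $\cK$,
\[
u_t(\bx)=\E_\bx u_{t-\tau}(\bX(\tau))\le m-cm/2+o(1),
\]
which is a contradiction. Applying the same argument to $-\varphi$ proves \eqref{unif}.

Now $|\varphi(\bar x)-\hat\varphi(\bx)|\le Cp_1p_2|x^1-x^2|$. At time $t$, w.h.p.\ $U\le\Lambda^2$ and $|\zeta|\ge\Lambda$, and then this bound is $o(1)$ by \eqref{weights}. So we may replace $\varphi(\bar X(t))$ by $\hat\varphi(\bX(t))$.

W.h.p.\ $\Xi$ has no jump larger than $\Lambda$ before $T$, and its oscillation on $[t-T^{9/10},t]$ is $o(\sqrt T)$. By \eqref{anti}, the event in the statement differs from $\{\sigma\le t-T^{9/10}\}$ by an event of probability $o(1)$. Apply Lemma~\ref{lem:K}, the strong Markov property at the first visit to $\cK$ after $\sigma$, and \eqref{unif}.
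\end{proof}

\subsection{Convergence for any number of particles}\label{sec:N}

Fix $N\ge2$ and distinct initial positions. By Lemmas~\ref{lem:pair} and~\ref{lem:U}, w.h.p.
\begin{equation}\label{good}
U(\bX(t))\le\Lambda\quad\text{and}\quad\min_{i\ne j}|X^i(t)-X^j(t)|\ge e^{-2T}\qquad\text{for all }t\le T.
\end{equation}
Call particle $l$ \emph{near} if $|X^l|\le e^{2\Lambda}$, and \emph{far} otherwise. When $U\le\Lambda$ and $T$ is large, the best particle and $\bar X$ lie in $B_{C\sqrt\Lambda}$, and
\begin{equation}\label{negl}
\sum_{l\text{ far}}p_l(1+|X^l|)\le\exp(-e^\Lambda).
\end{equation}

Let $\tilde{\mathcal N}^l$ be the compensated jump measure of $L^l$, and put $e^l=X^l/|X^l|$ (with $e^l=e$ if $X^l=0$). Define
\[
\Xi^l(t)=\int_0^t\!\!\int\log|e^l(s^-)+\gamma z|\,\tilde{\mathcal N}^l(ds,dz).
\]
By rotation invariance, $\Xi^l$ has the deterministic jump compensator $\varrho(dw)\,dt$. Different particles have no common jumps. Consequently, any family containing one of $L^l,\Xi^l$ for each $l$ consists of independent L\'evy processes with respect to the underlying filtration $(\cF_t)$, and each $\Xi^l$ is a copy of $\Xi$.

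\begin{lemma}\label{lem:far}
W.h.p.\ no near particle jumps out of $B_{e^{3\Lambda}}$ before $T$. Moreover, up to errors that are $o(\sqrt T)$ in probability, uniformly in $s<t\le T$:
\begin{itemize}
\item[(a)] if $l$ is far on $[s,t)$, then $\log|X^l(t)|-\log|X^l(s)|=\Xi^l(t)-\Xi^l(s)$;
\item[(b)] $\big|\log^+|X^l(t)|-\log^+|X^l(s)|\big|\le\osc_{[s,t]}\Xi^l$.
\end{itemize}
\end{lemma}

\begin{proof}
Stop when $U$ exceeds $\Lambda$. The jumps in the first assertion have rate at most $Ce^{-\Lambda}$. For a far particle, $\theta:=a_l/|X^l|=1+O(e^{-\Lambda})$, and It\^o's formula gives
\[
d\log|X^l|=\int\log|e^l+\theta\gamma z|\,\tilde{\mathcal N}^l(dt,dz)+\Big(\theta-1+\frac{e^l\cdot\bar X}{|X^l|}\Big)dt.
\]
The drift is $O(e^{-\Lambda})$. Dilations act continuously on $L^2(\nu)$, so the integrand differs from that of $\Xi^l$ by $o(1)$ in $L^2(\nu)$. Doob's inequality, applied to the difference integrated over the times when $l$ is far, proves (a).

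If $l$ is far throughout $[s,t)$, then (b) follows from (a). Otherwise, apply (a) before the first and after the last time in $[s,t]$ at which $l$ is near. This shows that both terms on the left of (b) lie in $[0,3\Lambda+\osc_{[s,t]}\Xi^l]$, up to the stated error.
\end{proof}

\begin{lemma}\label{lem:crowd}
For each pair, $T^{-1/2}\int_0^T(\lambda^{ij}-1)\,dt$ is bounded in probability. Moreover,
\[
\omega(\delta):=\limsup_{T\to\infty}\Prob\big(\text{three particles are each near at some time in }[(1-\delta)T,T]\big)
\]
tends to zero as $\delta\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: submartingale bounds.} Let $\tau_K$ be the first time at which $\max_l\log^+|X^l|\ge K\sqrt T$. By Lemma~\ref{lem:far}(b), $\limsup_T\Prob(\tau_K\le T)\to0$ as $K\to\infty$. A jump $z$ of a driving process increases this maximum by at most $\log(1+C|z|)$, so the overshoot before time $T$ has mean $O(\log T)$. Suppose that $\cL V\ge0$, that $V(\bx)\le\max_l\log^+|x^l|+C\sqrt T$, and that $V(\bX(0))$ is bounded below uniformly in $T$. Localization then gives, for large $T$,
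\begin{equation}\label{subm}
\E\int_0^{T\wedge\tau_K}\cL V(\bX(t))\,dt\le(K+C)\sqrt T.
\end{equation}
The choice $V=\zeta^{ij}$, for which $\cL V=\lambda^{ij}-1$, proves the first assertion.

Next let $\ell=\epsilon\sqrt T$ with $\epsilon\in(0,1)$. Take a smooth convex nondecreasing $\psi$ with $0\le\psi(v)\le v^++C\ell$ and $\psi''\ge c/\ell$ on $[-2\ell,2\ell]$. By \eqref{pairgen} and \eqref{subm} with $V=\psi(\zeta^{ij})$, the mean time before $T\wedge\tau_K$ during which $|\zeta^{ij}|\le\ell$ is at most $C(K+1)\epsilon T$.

\emph{Step 2: three particles are seldom near.} Consider a time at which the bounds in \eqref{good} hold, all pairs satisfy $|\zeta^{ij}|>\ell$, and $S=\{l:\log^+|X^l|<\ell-1\}$ has at least three elements. The particles in $S$ include the best one, and their diameter $r$ lies in $[e^{-2T},e^{-\ell}]$. For large $T$, each of them has weight at least $1/(2N)$.

With $P$ ranging over the pairs in $S$, define
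\[
V_S=\frac12\log\sum_Pe^{2\zeta^P},\qquad\vartheta_P=e^{2\zeta^P-2V_S}.
\]
If primes denote values after a jump, then
\[
V_S'-V_S=\sum_P\vartheta_P(\zeta'^P-\zeta^P)+\frac12\sum_P\vartheta_P\log\frac{\vartheta_P}{\vartheta'_P}.
\]
The last sum is a relative entropy. Thus, at every configuration, $\cL V_S$ is at least half the integral of this entropy against the jump intensity, and in particular $\cL V_S\ge0$.

At the time under consideration, let $i,j\in S$ realize the diameter. We label them so that some third particle of $S$ is at distance at least $r/2$ from $X^j$. The vectors $X^l-X^i$, $l\in S$, have nonnegative projections on $X^j-X^i$. With \eqref{negl}, this gives $a_i\ge r/(3N)$. Hence $X^i$ jumps to within $r/(4N)$ of $X^j$ at rate at least $c$. Such a jump takes $\vartheta_{\{i,j\}}$ from at least $2/N^2$ to at most $1/(4N^2)$. By Pinsker's inequality, $\cL V_S\ge c$. By \eqref{subm}, summed over $S$, the mean duration of such times before $T\wedge\tau_K$ is $O(\sqrt T)$.

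Together with Step 1, this shows that the fraction of $[0,T]$ during which three particles satisfy $\log^+|X^l|<\epsilon\sqrt T-1$ tends to zero in probability as first $T\to\infty$ and then $\epsilon\to0$.

\emph{Step 3: the terminal time.} For $t\in[0,1]$ put
\[
R^l_T(t)=T^{-1/2}\log^+|X^l(tT)|,\qquad W^l_T(t)=T^{-1/2}\,\Xi^l(tT).
\]
By Lemma~\ref{lem:far}, these processes are tight and their limit points $(R,W)$ are continuous. The process $W$ is a multiple of a Brownian motion in the filtration $(\mathcal H_t)$ of $(R,W)$, because independence of increments from the past is preserved in the limit. Also, $R^l-W^l$ is constant on intervals where $R^l>0$, and $|R^l(t)-R^l(s)|\le\osc_{[s,t]}W^l$. By Step 2, the set $Z$ of times at which at least three of the $R^l$ vanish has Lebesgue measure zero a.s.

We claim that $\Prob(1\in Z)=0$. It\^o's formula applies to $\psi(R^l)$ when $\psi\in C^2$ vanishes near zero. Take such functions with $0\le\psi'\le b$ and with $\psi''\ge0$ increasing to $I_{(0,b)}$. This gives
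\[
\E\Big[\int_{1-s}^1I_{\{0<R^l<b\}}\,dt\Bigm|\mathcal H_{1-s}\Big]\le Cb\sqrt s.
\]
Choose $b=c\sqrt s$ with $c$ small. Given $\mathcal H_{1-s}$, the expected fraction of times $t\in[1-s,1]$ at which at least $N-2$ of the $R^l$ are at least $b$ is then at least $1/2$. Given $\mathcal H_t$, all the $W^l$ oscillate by less than $b$ on $[t,1]$ with probability at least $c'>0$, independently of $s$. Hence $\Prob(1\notin Z\mid\mathcal H_{1-s})\ge c'/2$. Let $s\to0$. Continuity of $R$ and L\'evy's zero--one law prove the claim.

If $\omega(\delta)$ did not tend to zero, a diagonal sequence would give a limit point with $\Prob(1\in Z)>0$.
\end{proof}

Two particles that almost coincide could act as one particle of double weight, and Theorem~\ref{thm:exact} would not describe their interaction with a third. The next lemma shows that a third particle breaks up such a pair.

\begin{lemma}\label{lem:split}
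Let $i,j,l$ be distinct, let $\delta>0$, and let $\sigma$ be a stopping time, possibly depending on $T$. Then
\[
\Prob\big(\sigma\le(1-\delta)T,\ |\zeta^{il}(\sigma)|\le4\Lambda,\ \zeta^{ij}\le-\Lambda\text{ on }[\sigma,T]\big)\to0.
\]
\end{lemma}

\begin{proof}
We work on the event in the statement and discard events of probability $o(1)$. Since $a_i\le\lambda^{ij}e^{\zeta^{ij}}$, Lemma~\ref{lem:crowd} gives
\begin{equation}\label{frozen}
\int_\sigma^Ta_i\,dt\le2Te^{-\Lambda}.
\end{equation}
Also $\lambda^{il}-1\le2a_ie^{-\zeta^{il}}$. By Lemma~\ref{lem:occ}, $\zeta^{il}$ therefore spends time at least $T^{1/4}$ in $[-b_0,b_0]$ during $[\sigma,\sigma+\delta T/2]$.

Let $\tau$ be the first time after $\sigma$ at which $a_i\ge c_0$, where $c_0\le e^{-b_0}/2$ is a small constant. Before $\tau$, if $|\zeta^{il}|\le b_0$ and $U\le\Lambda$, then $a_l\ge e^{-b_0}/2$ and $|X^l|\le C\sqrt\Lambda$. Let $v$ be the weighted average of the particles other than $l$. If $l$ jumps to $z\in B_1$, it acquires a weight $p\ge c$, and the new value of $\bar X-X^i$ is
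\[
p(z-X^i)+(1-p)(v-X^i).
\]
Since $d\ge2$, the points $z\in B_1$ at distance at least $1/2$ from a line through $X^i$ and $v$ have volume at least $c$. For these points the displayed vector has length at least $c_0$, if $c_0$ is small. Thus $\tau$ occurs at rate at least $c\Lambda^{-(d+1)/2}$ while $|\zeta^{il}|\le b_0$. As $T^{1/4}\Lambda^{-(d+1)/2}\to\infty$, we may assume that $\tau\le\sigma+\delta T/2$.

By \eqref{move} and \eqref{lip}, except with probability $O(\sqrt\Lambda/T)$, each particle $k$ moves by at most $T^{-1}(1+|X^k(\tau)|)$ during $[\tau,\tau+T^{-2}]$. Then $\bar X$ moves by $O(\Lambda^{3/2}/T)$, so $a_i\ge c_0/2$ throughout this interval. This contradicts \eqref{frozen} for large $T$.
\end{proof}

\begin{lemma}\label{lem:dec}
Let $P$ be a pair and let $s\in[0,T]$ be deterministic. Let $\tilde\bX$ solve the two-particle system on $[s,T]$, started at $(X^i(s))_{i\in P}$ and driven by $(L^i)_{i\in P}$. Then w.h.p.\ the following holds. If all particles outside $P$ are far on $[s,T]$, then the logarithmic distance and the weighted average of $\tilde\bX$ differ from $\zeta^P$ and $\bar X$ by $o(1)$, uniformly on $[s,T]$.
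\end{lemma}

\begin{proof}
W.h.p.\ no driving process has a jump larger than $T^2$ before $T$, so we may delete these jumps. The remaining noises are martingales with variance $O(T^2)$ per unit time. Stop when a particle outside $P$ is near, when $U>\Lambda$, or when $\Delta:=|(X^i)_{i\in P}-\tilde\bX|$ exceeds $1$. Until then, the coefficients of the pair differ from the two-particle coefficients by $O(\exp(-e^\Lambda))$, by \eqref{negl}. The latter have Lipschitz constant $C\Lambda^{3/2}$ on the relevant region, by \eqref{lip}. Doob's inequality and Gr\"onwall's lemma give, for the stopped process and large $T$,
\[
\E\sup\Delta^2\le\exp(T^4-e^\Lambda).
\]
Hence w.h.p.\ $\sup\Delta\le e^{-3T}$. The conclusion follows from \eqref{good}, \eqref{negl} and \eqref{lip}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $N\ge2$, $\alpha>0$, and let $f$ satisfy Assumption~\ref{as:growth}. Consider \eqref{model} with $D(y)=|y|I$ and constants $\beta=c_d\gamma>0$. If the initial positions are a.s.\ distinct, then $\bar X(t)$ converges in law to the Gibbs measure \eqref{gibbs} as $t\to\infty$. In particular, for $\alpha\ge2$ and $r>0$,
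\[
\limsup_{t\to\infty}\Prob\big(f(\bar X(t))\ge f_m+r\big)\le C_f\,\alpha^{d/2}e^{-\alpha r/2},
\]
where $C_f$ depends only on $f$ and $d$.
\end{theorem}

\begin{proof}
By conditioning, we may take the initial positions to be deterministic. We show that $\E\varphi(\bar X(T))\to0$.

Fix small $\delta,\epsilon>0$, and divide $[0,T]$ into windows by the points $t_k=kT/K$. Choose $K\ge1/\delta$ so large that the following holds with probability at least $1-\delta-o(1)$:
\begin{equation}\label{mod}
\begin{gathered}
\text{within each window, each $\log^+|X^l|$ oscillates by at most $\epsilon\sqrt T/2$,}\\
\text{and each $\zeta^P$ decreases by at most $\epsilon\sqrt T/2$.}
\end{gathered}
\end{equation}
For $\log^+|X^l|$ this is possible by Lemma~\ref{lem:far}(b). For $\zeta^P$ it follows from \eqref{timechange}, because $A(t)-t$ is nondecreasing and is of order $\sqrt T$ by Lemma~\ref{lem:crowd}.

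For a pair $P$ and $t_k\le(1-\delta)T$, define
\begin{gather*}
F_{k,P}=\{\text{all particles outside $P$ are far on }[t_k,T]\},\qquad G_{k,P}=F_{k,P}\setminus F_{k-1,P},\\
E_{k,P}=\Big\{\inf_{[t_k,T]}\zeta^P<0<\sup_{[t_k,T]}\zeta^P\Big\},
\end{gather*}
with $F_{-1,P}=\emptyset$. For fixed $P$, the events $G_{k,P}$ are disjoint. Under \eqref{good}, on $G_{k,P}\cap E_{k,P}$ both members of $P$ are near at some time after $t_k$. It follows that, under \eqref{good}, at most one of the events $G_{k,P}\cap E_{k,P}$ occurs.

\emph{Step 1: the contribution of one pair and one window.} We have $G_{k,P}=H\cap F_{k,P}$ for some $H\in\cF_{t_k}$. By Lemma~\ref{lem:far} and \eqref{anti}, the event $F_{k,P}$ coincides, up to probability $o(1)$, with
\[
\tilde F=\Big\{\log^+|X^l(t_k)|+\inf_{t\in[t_k,T]}\big(\Xi^l(t)-\Xi^l(t_k)\big)>0\ \text{ for all }l\notin P\Big\}.
\]
Given $\cF_{t_k}$, the event $\tilde F$ is independent of the process $\tilde\bX$ of Lemma~\ref{lem:dec} with $s=t_k$. On $F_{k,P}$, that lemma and \eqref{anti} allow us to compute both $\varphi(\bar X(T))$ and $E_{k,P}$ from $\tilde\bX$, with error $o(1)$ in the expectations below. Also $U(\tilde\bX(t_k))\le2\Lambda$ on $F_{k,P}$ under \eqref{good}. Proposition~\ref{prop:two} and \eqref{anti} now give
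\begin{align}
\E\big[\varphi(\bar X(T));\ G_{k,P}\cap E_{k,P}\big]&\to0,\label{main1}\\
\Prob\big(G_{k,P}\setminus E_{k,P},\ |\zeta^P(t_k)|\le\epsilon\sqrt T\big)&\le\frac{C\epsilon}{\sqrt\delta}\,\Prob(G_{k,P})+o(1).\label{main2}
\end{align}
By \eqref{anti} again, on $F_{k,P}\setminus E_{k,P}$ we have, except with probability $o(1)$,
\begin{equation}\label{alt}
\zeta^P\ge3\Lambda\text{ on }[t_k,T]\qquad\text{or}\qquad\zeta^P\le-3\Lambda\text{ on }[t_k,T].
\end{equation}

\emph{Step 2: these events nearly exhaust the probability.} We show that, except with probability $\omega(2\delta)+\delta+o(1)$, one of the events in \eqref{main1} or \eqref{main2} occurs. For $N=2$, take $k=0$. Let $N\ge3$, and assume \eqref{good}, \eqref{mod} and the first assertion of Lemma~\ref{lem:far}.

Let $g_l$ be the supremum of the times in $[0,T]$ at which particle $l$ is near. Let $P=\{i,j\}$ consist of the two particles with the largest values, and let $l$ have the third largest. By Lemma~\ref{lem:crowd}, we may assume $g_l\le(1-2\delta)T$. Choose $k$ with $t_{k-1}\le g_l<t_k$. Then $t_k\le(1-\delta)T$, and $G_{k,P}$ occurs, since there are a.s.\ no jumps at grid points. Suppose that $E_{k,P}$ fails, and consider the two cases in \eqref{alt}.

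In the first case, at each time in $[t_k,T]$ one member of $P$ lies in $B_{C\sqrt\Lambda}$ and the other lies outside $B_{e^{3\Lambda}/2}$. They cannot exchange roles, because they never jump simultaneously. So one of them, say $j$, is far on $[t_k,T]$, and $g_j\in[t_{k-1},t_k]$. Since $|X^j(g_j)|\le e^{3\Lambda}$, \eqref{mod} gives $0<\zeta^P(t_k)\le\epsilon\sqrt T$.

In the second case, suppose that $\zeta^P(t_k)<-\epsilon\sqrt T$. By \eqref{mod}, $\zeta^P\le-\Lambda$ on all of $[t_{k-1},T]$. At time $g_l$, right-continuity shows that the best particle belongs to $P$ and that $e^{2\Lambda}\le|X^l|\le e^{3\Lambda}$. Hence $|\zeta^{il}(g_l)|\le4\Lambda$. Apply Lemma~\ref{lem:split} to the first time after $t_{k-1}$ at which $|\zeta^{il}|\le4\Lambda$, for each of the finitely many choices of $k,i,j,l$. It shows that this situation has probability $o(1)$. Step 2 is complete.

Summing \eqref{main1} and \eqref{main2} over $k$ and $P$ gives
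\[
\limsup_{T\to\infty}|\E\varphi(\bar X(T))|\le\omega(2\delta)+\delta+\frac{C\epsilon}{\sqrt\delta}.
\]
Let $\epsilon\to0$ and then $\delta\to0$. This proves convergence in law. The last assertion follows from the portmanteau theorem and the bounds
\[
\int e^{-\alpha(f-f_m)}dx\ge\Big(\frac{2\pi}{\alpha K_f}\Big)^{d/2},\qquad
\int_{\{f\ge f_m+r\}}e^{-\alpha(f-f_m)}dx\le e^{-\alpha r/2}\int e^{-(f-f_m)}dx.\qedhere
\]
\end{proof}

\subsection{Other coefficients, consensus and rates}\label{sec:rate}

In this section $N=2$. For general coefficients, Theorem~\ref{thm:exact} gives
\begin{equation}\label{sched}
\log|Y(t)|=\log|Y(0)|+\Xi\Big(c_d\int_0^t\gamma\,ds\Big)+\int_0^t(c_d\gamma-\beta)\,ds.
\end{equation}
We first show that the ratio \eqref{critical} cannot be changed.

\begin{proposition}\label{prop:sharp}
Let $N=2$, let Assumption~\ref{as:growth} hold, and let $\beta,\gamma>0$ be constants with $\beta\ne c_d\gamma$. For every $b\in\R^d$ and $\delta>0$ there are distinct initial positions for which $\Prob(\sup_{t\ge0}|\bar X(t)-b|>\delta)<\delta$.
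\end{proposition}

\begin{proof}
Take $X^1(0)=b$. As long as $|X^1-b|\le1$, we have $a_1=p_2|Y|\le\min(|Y|,C/|Y|)$. Let $|Y(0)|\to0$ if $\beta>c_d\gamma$, and $|Y(0)|\to\infty$ if $\beta<c_d\gamma$. By \eqref{sched} and the law of large numbers, both the supremum and the integral over $[0,\infty)$ of this bound tend to zero in probability. The claim follows from \eqref{move} and $|\bar X-X^1|=a_1$.
\end{proof}

We now consider schedules of the kind used in the experiments of \cite{KST}, where the jump coefficient is constant for a while and then decays. Let $g$ be the density of $\mathcal N(0,\varsigma^2I)$, and let
\[
\mathcal E(h)=\frac12\iint\frac{\mu(x)\mu(x')}{\mu(x)+\mu(x')}\big(h(x)-h(x')\big)^2g(x-x')\,dx\,dx'
\]
be the Dirichlet form of Barker's chain with this proposal. We use a weak Poincar\'e inequality in the sense of \cite{RW}: for some $\kappa\in(0,1]$ and $\eta\ge0$,
\begin{equation}\label{wpi}
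\mathcal E(h)\ge\kappa\big(\var_\mu h-\eta\|h\|_\infty^2\big)\qquad\text{for all bounded }h\ge0.
\end{equation}
Restricting the integral to $B_R\times B_R$ shows that \eqref{wpi} always holds with
\begin{equation}\label{ball}
\kappa=1\wedge\frac{\inf_{B_{2R}}g}{2\sup_{B_R}\mu},\qquad\eta=\mu(\R^d\setminus B_R).
\end{equation}
The scale $\varsigma$ is not a parameter of the dynamics, so the next bound may be optimized over it.

\begin{theorem}\label{thm:rate}
Let $N=2$, $d\ge2$, $D(y)=|y|I$, and let Assumption~\ref{as:basic} hold. Suppose that $\beta=1$ and $\gamma=1/c_d$ on $[0,T]$, that $\beta\ge1$ afterwards, and that $\limsup_{t\to\infty}c_d\gamma(t)/\beta(t)<1$. Let $\law(X^1(0))\le M\mu$ and $X^2(0)=X^1(0)-y_0$, with a fixed $y_0\ne0$. Then both particles converge a.s.\ to the same point $X_\infty$. If \eqref{wpi} holds, then for every integer $n\ge1$,
\[
\|\law(X_\infty)-\mu\|_{\rm TV}\le
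C\,\frac{nd^{3/2}+\big|\log(|y_0|/\varsigma)\big|}{\sqrt T}+e^{-n/4}+\big(Me^{-\kappa(n-1)}+\eta M^2\big)^{1/2},
\]
where $C$ is absolute. In particular, the left-hand side tends to zero as $T\to\infty$.
\end{theorem}

\begin{proof}
By \eqref{sched}, a.s.\ $|Y(t)|=O\big(\exp(-c\int_0^t\beta\,ds)\big)$ for some $c>0$ depending on the schedule. Hence $\int_0^\infty(\beta+\gamma)|Y|\,dt<\infty$, and \eqref{move} gives convergence to a common limit. If the pair has law $\Pi_g$ at some deterministic time, then this limit has law exactly $\mu$, by \eqref{exact}.

For the estimate, we first keep $\beta=1$ and $\gamma=1/c_d$ for all times, and use regeneration in the manner of Nummelin \cite{Num}. The process $Y$ jumps from $y$ to $y'$ with intensity $Q(y,y')=\gamma k_d|y|\,|y'-y|^{-d-1}$. We claim that
\begin{equation}\label{minor}
Q(y,y')\ge r\,g(y')\ \text{ for all }y'\qquad\text{if }\ e^{-2b_0}\le\frac{\sqrt{d+1}\,|y|}{\varsigma}\le1,
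\end{equation}
where $r=cd^{-3/2}$ and $c$ is absolute. By scaling, take $\varsigma=1$. The tangent bound for the logarithm at $\sqrt{d+1}$ and Stirling's lower bound give, respectively,
\[
\sup_{s\ge0}(s+|y|)^{d+1}e^{-s^2/2}\le\Big(\frac{d+1}{e}\Big)^{\frac{d+1}2}e^{\sqrt{d+1}|y|},\qquad
k_d(2\pi)^{d/2}\ge\sqrt{\frac2{d+1}}\Big(\frac{d+1}{e}\Big)^{\frac{d+1}2}.
\]
Since $\gamma|y|\ge c/d$, this proves \eqref{minor}.

Using independent uniform variables, mark each jump that starts in the region \eqref{minor} with probability $rg(y')/Q(y,y')$. Let $\tau_n$ be the time of the $n$-th marked jump, and let $\xi_n$ be the position of the particle that stays in place at this jump. Marks arrive at rate $r$ while $Y$ is in the region. Lemma~\ref{lem:occ}, with occupation time $2n/r$, and the Chernoff bound for a Poisson variable of mean $2n$ give
\begin{equation}\label{marks}
\Prob(\tau_n>T)\le C\,\frac{nd^{3/2}+\big|\log(|y_0|/\varsigma)\big|}{\sqrt T}+e^{-n/4}.
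\end{equation}
The total occupation time is infinite, so every $\tau_n$ is finite.

By \eqref{gen2}, the particle that stays at a marked jump is chosen with probabilities $p_j$, and the new difference has law $g$ independently of this choice and of the past. Relabel the particles by a fair coin at each $\tau_n$. This does not affect the law of the unordered pair. Given $\xi_n$ and the past, the new state is then $(\xi_n,\xi_n-y)$ or $(\xi_n+y,\xi_n)$ with equal probabilities, where $y\sim g$. This kernel maps $h\mu$ to $\hat h\,\Pi_g$, and
\begin{equation}\label{diss}
\int\hat h^2\,d\Pi_g=\int\Big(\sum_jp_jh(x^j)^2-p_1p_2\big(h(x^1)-h(x^2)\big)^2\Big)d\Pi_g=\mu(h^2)-\mathcal E(h).
\end{equation}

Next, if the process starts from $\Pi_g$ or from $\Pi_{y_0}$, then $\xi_1\sim\mu$ independently of $\tau_1$. Indeed, writing $r(y)$ for the marking rate, the compensation formula gives
\[
\E[\psi(\tau_1)h(\xi_1)]=\int_0^\infty\psi(t)\,\E\big[I_{\{\tau_1\ge t\}}r(Y(t))\,\hat h(\bX(t))\big]dt
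\]
for bounded $\psi,h$. The marks depend only on $Y$ and the auxiliary variables. So Theorem~\ref{thm:exact} allows us to replace $\hat h(\bX(t))$ by $\mu(h)$.

The initial law is at most $2M\Pi_{y_0}$. By induction, $(\tau_n,\xi_n)$ has a density $h_n\le2M$ with respect to $\law(\tau_n)\otimes\mu$. Let $\chi_n=\E\var_\mu h_n(\tau_n,\cdot)$ be the corresponding $\chi^2$-divergence, so that $\chi_1\le2M$. The evolution from one marked jump to the next cannot increase this divergence. Hence \eqref{diss} and \eqref{wpi} give
\[
\chi_{n+1}\le(1-\kappa)\chi_n+4\kappa\eta M^2,\qquad\text{and so}\qquad
\chi_n\le2Me^{-\kappa(n-1)}+4\eta M^2.
\]
Thus the law of $(\tau_n,\bX(\tau_n))$ is within $\frac12\sqrt{\chi_n}$ of $\law(\tau_n)\otimes\Pi_g$ in total variation.

The scheduled process agrees with the one just studied until time $T$. The strong Markov property on $\{\tau_n\le T\}$, the first paragraph of the proof and \eqref{marks} give the stated bound. For the last assertion, use \eqref{ball} and let $T$, $n$ and $R$ tend to infinity, in this order.
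\end{proof}

\section{Examples}\label{sec:ex}

Theorem~\ref{thm:main} applies to the Rastrigin function. Theorem~\ref{thm:rate} applies to it and also to the Rosenbrock function, the other benchmark of \cite{KST}. We now estimate the exploration time $T$ that makes the error in Theorem~\ref{thm:rate} at most $\delta\in(0,1)$.

\begin{example}[Multimodal objectives]
Let $f$ satisfy Assumption~\ref{as:growth}, let $X^1(0)$ be uniform on any fixed ball, and fix $y_0\ne0$. In this example constants do not depend on $\alpha\ge2$. We have
\[
M\le e^{C\alpha},\qquad\sup\mu\le C\alpha^{d/2},\qquad
\mu(\R^d\setminus B_R)\le C\alpha^{d/2}e^{-c\alpha R^2}\quad\text{for large }R.
\]
Take $\varsigma=1$ in \eqref{ball}. A radius $R$ independent of $\alpha$ gives $\eta M^2\le\delta^2/32$ and $\kappa\ge c\alpha^{-d/2}$. We may then take $n$ of order $\alpha^{d/2+1}$, so that
\[
T=C\alpha^{d+2}
\]
suffices, where $C$ depends on $f,d,\delta$ and the initial data. The heights of the barriers enter only through this constant.
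\end{example}

\begin{example}[Dependence on the dimension]
Let $|f-f_0|\le1/\alpha$, where $m_0I\le\nabla^2f_0\le L_0I$. By \cite[Theorem~1]{ALPW}, the random walk Metropolis chain for $e^{-\alpha f_0}$ with proposal variance $\varsigma^2=1/(\alpha L_0d)$ has spectral gap at least $cm_0/(L_0d)$, with $c$ absolute. Barker's Dirichlet form is at least half of the Metropolis form, and the Gibbs densities of $f$ and $f_0$ differ by a factor of at most $e^2$. Hence \eqref{wpi} holds with $\eta=0$ and $\kappa=cm_0/(L_0d)$. It suffices to take
\[
T=\frac C{\delta^2}\Big(\frac{L_0}{m_0}\,d^{5/2}\log\frac{2M}\delta+\Big|\log\frac{|y_0|}\varsigma\Big|\Big)^2,
\]
with $C$ absolute. For $X^1(0)\sim\mathcal N(b,(2\alpha L_0)^{-1}I)$, comparison of the densities gives
\[
\log M\le2+\alpha L_0|b-x_0|^2+\frac d2\log\frac{2L_0}{m_0},
\]
where $x_0$ minimizes $f_0$.
\end{example}

\section{Concluding remarks}

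With isotropic Cauchy jumps and the ratio \eqref{critical}, the Gibbs measure is the long-time law of the weighted average in a finite CBO system, for the objectives of Assumption~\ref{as:growth}. The limit is the same for all $N\ge2$, so the accuracy in the long run is set by $\alpha$ alone.

Theorem~\ref{thm:main} does not assert consensus. Indeed, Lemma~\ref{lem:crowd} shows that at a large time all but at most two particles are far away with high probability. We have obtained consensus and rates only for $N=2$. These rates refer to continuous time, and we have not analysed the cost of a discretization. For the componentwise amplitude of \cite{KST} we have proved the exact identity, but convergence from general initial data remains open.

\end{document}
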